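# A Finite-Length Proof of Convergence for Linear Dyna-Style Planning

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the convergence of Dyna-style planning with a linear model and a linear value function. Sutton, Szepesvári, Geramifard and Bowling proved that TD(0) planning converges with probability one, to a limit that does not depend on the sampling distribution, if the model's numerical radius is at most one. We give a short, self-contained proof of their theorem under its original hypotheses. A single telescoping sum shows both that the parameter vector travels a finite total distance and that its limit is the fixed point. The proof uses no martingale theorem, differential equation, or result from stochastic approximation. The argument also covers residual-gradient planning and constant step-sizes and, with a small change, unbounded features and random step-sizes.

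## 1 Planning and convergence

An agent that has a model of its world can improve its value estimates without collecting more data. In the Dyna architecture (Sutton 1990) it does so by passing simulated transitions to an ordinary learning rule. The agent decides where these transitions start, and so it needs to know whether that decision affects the outcome. For linear models, Sutton, Szepesvári, Geramifard and Bowling (2008, Theorem 3.1) gave conditions under which it does not. Their theorem underlies the use of prioritized sweeping with linear function approximation, and it is the subject of this paper.

Our proof rests on two observations. The first is that, if the error is measured using the inverse of the features' second-moment matrix, then the sampling distribution cancels from the expected first-order progress of an update. The second is that the length of an update and its expected progress have the same order, namely the step-size times the error. The total progress cannot exceed the error at the start, so the total length is finite, and a path of finite length has a limit.

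Earlier arguments obtain the limit from a general convergence theorem. The original proof takes the mean squared TD error as a potential and checks the hypotheses of Proposition 4.1 of Bertsekas and Tsitsiklis (1996), which in turn depends on martingale convergence. The shortest alternative we know combines a quadratic Lyapunov function with the supermartingale convergence theorem or its extension by Robbins and Siegmund (1971); Vidyasagar (2023) gives a general treatment. Our proof has one drift inequality in common with that route. It then replaces the martingale theorem, and the upcrossing or maximal inequality behind it, with a telescoping sum and the convergence of absolutely convergent series. Wan et al. (2019) revisited planning with expectation models, but they developed a different algorithm in order to weaken the conditions on the model.

The individual devices we use are known. Weighting by an inverse matrix is classical in the study of stable matrix products (Arrow & McManus 1958; Ostrowski & Schneider 1962). Mean-square contraction in a suitable norm is standard in linear stochastic approximation (e.g., Lakshminarayanan & Szepesvári 2017; Durmus et al. 2021). Proving convergence by bounding path length goes back to Łojasiewicz (see Absil, Mahony & Andrews 2005). The closest stochastic result we know is that of Gess and Kassing (2023, Theorem 3.1). For momentum gradient descent with noise that vanishes at the optimum, they pass from decay of the expected loss to almost-sure convergence, without square-summable step-sizes. Finally, our last step is related to a lemma on sequences due to Alber, Iusem and Solodov (1998), of the kind that Li and Orabona (2019) apply to stochastic gradient descent. Our contribution is to show that these devices give a complete and elementary proof for linear Dyna.

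## 2 Notation

A linear model consists of a matrix $F\in\mathbb R^{n\times n}$ and a vector $b\in\mathbb R^n$. From a feature vector $\phi$ it predicts the next feature vector $F\phi$ and the reward $b^\top\phi$. The value estimate is $\theta^\top\phi$, and the discount factor is $\gamma\in[0,1)$. We write $\|\cdot\|_2$ for the Euclidean norm and its operator norm. Following Sutton et al. (2008), we define the numerical radius as $r(F)=\max_{\|x\|_2=1}x^\top Fx$. Throughout,

$$A=I-\gamma F^\top .$$

## 3 Theory for policy evaluation

Given starting vectors $\phi_0,\phi_1,\ldots$ and nonnegative step-sizes $\alpha_0,\alpha_1,\ldots$, TD(0) planning is the iteration

$$\theta_{k+1}=\theta_k+\alpha_k\big(b^\top\phi_k+\gamma\theta_k^\top F\phi_k-\theta_k^\top\phi_k\big)\phi_k. \tag{1}$$

Residual-gradient planning (Baird 1995) replaces the final factor $\phi_k$ by $\phi_k-\gamma F\phi_k=A^\top\phi_k$.

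### 3.1 Fixed point and convergence

We first rewrite (1) in terms of the error. If $r(F)\le1$, then

$$x^\top Ax=\|x\|_2^2-\gamma\,x^\top Fx\ \ge\ (1-\gamma)\|x\|_2^2\qquad\text{for all }x. \tag{2}$$

Hence $A$ is invertible. Put $\theta^*=A^{-1}b$ and $x_k=\theta_k-\theta^*$. The expression in parentheses in (1) equals $\phi_k^\top(b-A\theta_k)=-\phi_k^\top Ax_k$, so

$$x_{k+1}=x_k-\alpha_kM_kx_k,\qquad M_k=\phi_k\phi_k^\top A. \tag{3}$$

**Theorem 3.1** (Convergence of TD(0) planning; Sutton et al. 2008). *Suppose that (i) $\sum_k\alpha_k=\infty$ and $\sum_k\alpha_k^2<\infty$, (ii) $r(F)\le1$, (iii) the $\phi_k$ are i.i.d. and uniformly bounded, and (iv) $C=\mathbb E[\phi_k\phi_k^\top]$ is nonsingular. Then, from any $\theta_0\in\mathbb R^n$, iteration (1) converges with probability one to $(I-\gamma F^\top)^{-1}b$.*

*Proof.* The matrix $C$ is positive definite, so we may use the inner product $\langle x,y\rangle=x^\top C^{-1}y$ and its norm $\|\cdot\|$. Let $c=(1-\gamma)\lambda_{\min}(C)>0$. Because $\mathbb E[M_k]=CA$, inequality (2) and the boundedness of the features give a constant $L$ such that, for every fixed $x$,

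$$\mathbb E\langle x,M_kx\rangle=x^\top Ax\ge c\|x\|^2,\qquad \|M_kx\|\le L\|x\|. \tag{4}$$

Let $m_k=(\mathbb E\|x_k\|^2)^{1/2}$, which is finite because each $x_k$ is a bounded random variable. Since $\alpha_k\to0$, there is an $N$ such that $L^2\alpha_k\le c$ and $c\alpha_k\le1$ for all $k\ge N$. For these $k$, we expand the squared norm of (3) and use the independence of $M_k$ and $x_k$ to get

$$m_{k+1}^2\le(1-2c\alpha_k+L^2\alpha_k^2)\,m_k^2\le(1-c\alpha_k)\,m_k^2. \tag{5}$$

As $\sqrt{1-t}\le1-t/2$, it follows that $\frac c2\alpha_km_k\le m_k-m_{k+1}$. This telescopes, and $\mathbb E\|x_k\|\le m_k$, so

$$\mathbb E\sum_{k\ge N}\alpha_k\|x_k\|\ \le\ \sum_{k\ge N}\alpha_km_k\ \le\ \frac{2m_N}{c}.$$

Thus $\sum_k\alpha_k\|x_k\|<\infty$ with probability one. On this event,

$$\sum_k\|x_{k+1}-x_k\|\ \le\ L\sum_k\alpha_k\|x_k\|\ <\ \infty, \tag{6}$$

so $x_k$ converges. Its limit is zero, since otherwise $\sum_k\alpha_k=\infty$ would make the second series in (6) diverge. □

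The proof of the main theorem is now complete. The rest of this section records what else the argument gives.

First, the conditions $r(F)\le1$ and $\gamma<1$ entered only through (2). It is enough that $\gamma\ge0$ and $\gamma r(F)<1$, with $1-\gamma r(F)$ in place of $1-\gamma$.

Second, square-summability served only to make the step-sizes eventually small, and we can say how small. Suppose $\|\phi_k\|_2\le B$. Since $\mathbb E[\phi_k^\top C^{-1}\phi_k]=n$, every fixed $x$ satisfies

$$\mathbb E\|M_kx\|^2=\mathbb E\big[(\phi_k^\top C^{-1}\phi_k)(\phi_k^\top Ax)^2\big]\le nB^2\|A\|_2^2\,\|x\|_2^2 .$$

For $0\le\alpha\le\alpha^\circ=(1-\gamma)/(nB^2\|A\|_2^2)$ we therefore have

$$0\le\mathbb E\|x-\alpha M_kx\|^2\le\|x\|^2-\alpha(1-\gamma)\|x\|_2^2\le(1-c\alpha)\|x\|^2 .$$

This gives $c\alpha_k\le 1$ and the conclusion of (5) whenever $\alpha_k\le\alpha^\circ$. So the theorem holds if $\sum_k\alpha_k=\infty$ and $\alpha_k\le\alpha^\circ$ for all large $k$. In particular, small positive constant step-sizes work, as Sutton et al. (2008) conjectured. That qualitative fact also follows from the general moment bounds of Durmus et al. (2021). The threshold $\alpha^\circ$ obtained here depends on the sampling distribution only through $B$.

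Third, the same proof applies to residual-gradient planning.

**Theorem 3.2** (Convergence of residual-gradient planning; Sutton et al. 2008). *Suppose that (i), (iii) and (iv) hold and that $A$ is nonsingular. Then, from any $\theta_0\in\mathbb R^n$, residual-gradient planning converges with probability one to $A^{-1}b$.*

*Proof.* The error obeys the recursion in (3) with $M_k=A^\top\phi_k\phi_k^\top A$. These matrices are bounded, and their mean $A^\top CA$ is positive definite. The two inequalities in (4) therefore hold for the Euclidean inner product, with $c=\lambda_{\min}(A^\top CA)$. The argument after (4) applies unchanged. □

Condition (iv) is not listed in the original statement of Theorem 3.2, but it cannot be dropped: if every $\phi_k$ is zero, then $\theta_k$ never moves.

### 3.2 Convergence with unbounded features and random step-sizes

Up to now the features have been bounded and the step-sizes fixed in advance. Working with the mean error in place of the root-mean-square error removes both restrictions. The only moment condition left is the one needed to define $C$.

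**Theorem 3.3** (Convergence under a second-moment condition). *Suppose that the $\phi_k$ are i.i.d. with $\mathbb E\|\phi_k\|_2^2<\infty$, and that (ii) and (iv) hold. Allow the step-sizes to be random, with $\phi_k$ independent of $(\phi_0,\ldots,\phi_{k-1},\alpha_0,\ldots,\alpha_k)$ for each k. There is an $\bar\alpha>0$, depending only on $\gamma$, $F$ and the distribution of $\phi_0$, with the following property. If, with probability one, $\sum_k\alpha_k=\infty$ and $\alpha_k\le\bar\alpha$ for all large $k$, then, with probability one, iteration (1) converges to $A^{-1}b$ from every $\theta_0$.*

*Proof.* Keep $M_k$, $c$ and the norm from the proof of Theorem 3.1. The first inequality in (4) still holds, and the operator norm $Z=\|M_0\|$ has finite mean. For $\|x\|=1$ and any $h$,

$$\|x-h\|\le1-\langle x,h\rangle+\min\{\|h\|^2/2,\ 2\|h\|\}.$$

The first bound in the minimum comes from $t\le(1+t^2)/2$ with $t=\|x-h\|$. The second comes from the triangle and Cauchy–Schwarz inequalities. Taking $h=\alpha M_kx$ gives

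$$\mathbb E\|x-\alpha M_kx\|\le1-c\alpha+\alpha\,\mathbb E\min\{\alpha Z^2/2,\ 2Z\}.$$

By dominated convergence, there is an $\bar\alpha>0$ such that the last expectation is at most $c/2$ for $0\le\alpha\le\bar\alpha$. Rescaling, we obtain

$$\mathbb E\|x-\alpha M_kx\|\le(1-c\alpha/2)\|x\|\qquad\text{for all }x\text{ and all }\alpha\in[0,\bar\alpha]. \tag{7}$$

Let $\beta_k=\min\{\alpha_k,\bar\alpha\}$. Fix a time $N$ and a coordinate vector $e_i$, and define $y_N=e_i$ and $y_{k+1}=y_k-\beta_kM_ky_k$ for $k\ge N$. Since $M_k$ is independent of $(\beta_k,y_k)$, inequality (7) and the definition of $Z$ give

$$\tfrac c2\,\mathbb E\big[\beta_k\|y_k\|\big]\le\mathbb E\|y_k\|-\mathbb E\|y_{k+1}\|,\qquad \mathbb E\|y_{k+1}-y_k\|\le\mathbb E[Z]\,\mathbb E\big[\beta_k\|y_k\|\big].$$

Summing shows that $\sum_k\beta_k\|y_k\|$ and $\sum_k\|y_{k+1}-y_k\|$ are finite with probability one. Since $\sum_k\beta_k=\infty$, we conclude as before that $y_k\to0$. With probability one this holds for all of the countably many pairs $(N,i)$ at once.

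On almost every sample path we can now choose $N$ such that $\beta_k=\alpha_k$ for all $k\ge N$. Whatever $\theta_0$ is, $(x_k)_{k\ge N}$ is a linear combination of the $n$ sequences started at time $N$, and so it tends to zero. □

## 4 Conclusion

We have proved the convergence theorem for linear Dyna by expanding one square and summing one telescoping series. The proof also shows that the parameter path has finite length with probability one, and that the step-sizes need not decay. It depends on the TD error at the fixed point being zero for every starting vector, which is why (3) has no additive noise. That property generally fails for model-free TD(0) and for the action-dependent models in Corollary 5.1 of Sutton et al. (2008), and we make no claim about those settings.
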